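\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A Short Proof of Shamir's Bounds on the Entropy of Patterns}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Shamir bounded the entropy of the pattern of $n$ i.i.d.\ letters from
above and below, for any finite alphabet, by the entropy of a source
whose rare letters are packed together, plus explicit correction terms.
A short, self-contained proof of both bounds is given, with no term
weakened. Like the original bounds, they hold for large $n$, uniformly in
the source. Their grid parameter $\eps\in(0,1)$ may be fixed, or as small
as $(1+\delta)\ln\ln n/\ln n$ for a fixed $\delta>0$. Both come from one
application of the chain rule to the pattern and the packed sequence. The
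upper bound then follows from a random relabeling and subadditivity of
entropy, with no code to design or optimize. The lower bound follows from
one count and Gibbs' inequality. Shamir's bounds for sources without rare
letters, including the entropy range for fixed $\eps$, are also recovered.
\end{abstract}

\section{Introduction}

Patterns arose in work on compression over large or unknown alphabets
\cite{aberg}, \cite{osz}. The \emph{pattern} of a sequence is obtained by
renaming its first letter $1$, the next new letter $2$, and so on. Thus
``entente'' becomes ``1231231''. The new names are called \emph{indices}.
A pattern records exactly which positions hold equal letters.

The block entropy of patterns of independent and identically distributed
(i.i.d.) sequences was first studied by Shamir and Song \cite{song}.
Entropy rates were determined in \cite{gw} and \cite{osvz}. The main
result of Shamir's paper \cite{shamir} is a two-sided bound on the block
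entropy that places no condition on the letter probabilities
\cite[Theorems 5 and 6]{shamir}. That paper outlines the arguments. The
only complete proofs we know of are in \cite{part1}, and the bounds are
refined and applied in \cite{part2}.

Those proofs treat the two directions separately. For the upper bound, a
sequential code for indices and their bins is constructed. Its
probabilities change whenever a new index appears. Its mean length is
estimated, and two free parameters are then optimized. For the lower
bound, the pattern is conditioned on the sequence $Z^n$ that marks the
rare letters, and its entropy is expanded position by position. The
frequent letters need one typicality argument, and the entropy of $Z^n$
given the pattern needs another.

This paper proves both bounds more simply. They appear as
Theorems~\ref{th:upper} and~\ref{th:lower}, for every finite alphabet and
for the range of $\eps$ allowed in \cite{part1}, stated in
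(\ref{eq:regime}) below. Let $Y^n$ be the source sequence with all rare
letters replaced by one symbol. The entropy of the pattern $\Psi^n$ is
$H(Y^n,\Psi^n)-H(Y^n|\Psi^n)$. The first term accounts for the packed
entropy and the cost of packing. The second accounts for the factorials
and the binomial coefficient in the bounds. Each can be estimated directly
in both directions. Two uses of subadditivity replace the sequential code
and its optimization. One use of Gibbs' inequality replaces the expansion
by positions. A single typical set, which covers rare and frequent letters
alike, replaces the two typicality arguments.

Several ingredients are Shamir's: the grids, permuting and averaging
within a bin, and the distinction between first occurrences and
repetitions. So is bounding a conditional entropy by counting typical
sequences with a given pattern, which is done in \cite[Theorem 2]{part1}
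for sources without rare letters. A packed process is also used in
\cite{gw}. Our relabeling step is an equivocation computation for a
substitution cipher, in the manner of Shannon \cite{shannon}. Tail bounds
for the square root of a binomial variable go back to Okamoto
\cite{okamoto}, and the distribution (\ref{eq:q}) is the usual size-biased
order (see, e.g., \cite{pitman}). No result of these works is assumed.

Section~\ref{sec:def} fixes notation, and Section~\ref{sec:back} gives the
decomposition. Section~\ref{sec:large} bounds its second term, which
already settles sources without rare letters. Section~\ref{sec:very}
bounds its first term and completes the proof.

\section{Notation and Definitions}
\label{sec:def}

Let $n\ge2$, and let $X^n=(X_1,\dots,X_n)$ be i.i.d.\ over
$\{1,\dots,k\}$ with probabilities $0<\theta_1\le\dots\le\theta_k$. The
size $k$ is finite but unrestricted, and the source may depend on $n$. Its
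entropy per letter is $H_\theta(X)$, and the pattern of $X^n$ is $\Psi^n$.
We write $\log$ for the logarithm to base $2$, and $h_2$ for the binary
entropy function.

Let $0<\eps<1$. Asymptotic statements refer to $n\to\infty$ with
\begin{equation}
\label{eq:regime}
 \eps\ge(1+\delta)\frac{\ln\ln n}{\ln n}
\end{equation}
for a fixed $\delta>0$. Equivalently, $n^\eps\ge(\ln n)^{1+\delta}$. This
includes every fixed $\eps$. All error terms are uniform in the source.

Letter $i$ is \emph{small} if $\theta_i\le n^{\eps-1}$, and \emph{large}
otherwise. There are fewer than $n$ large letters.

The first grid of \cite{shamir} has $\eta_0=0$, $\eta_1=n^{-1-\eps}$, and
\begin{equation}
\label{eq:eta}
 \sqrt{n\eta_b}=n^{\eps/2}+(b-2)n^{-\eps},\qquad b\ge2.
\end{equation}
Let $B$ be the last $b$ with $\eta_b\le1$. Bin $b$ consists of the letters
with $\theta_i\in(\eta_b,\eta_{b+1}]$. It has $k_b$ letters and total
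probability $\varphi_b$, and $L_b$ is the expected number of its letters
that occur in $X^n$. The small letters form bins $0$ and $1$. The
subscript $01$ denotes a sum over these two bins, as in $k_{01}=k_0+k_1$.
Terms belonging to an empty bin are read as zero. The two packed entropies
are
\begin{align*}
 H_\theta^{(01)}(X)&=-\varphi_{01}\log\varphi_{01}
   -\sum_{i>k_{01}}\theta_i\log\theta_i,\\
 H_\theta^{(0,1)}(X)&=-\sum_{b=0}^1\varphi_b\log\varphi_b
   -\sum_{i>k_{01}}\theta_i\log\theta_i.
\end{align*}

The second grid is $\xi_b=b^2n^{\eps-1}$, with
$\bar B=\lfloor n^{(1-\eps)/2}\rfloor$. For $1\le b\le\bar B$, let
$\kappa_b$ count the \emph{large} letters with
$\theta_i\in(\xi_{b-1},\xi_{b+1}]$. (This follows the formula in
\cite{shamir}. The text there speaks of three bins, a reading that gives a
weaker bound.) Finally, $k^-$ and $k^+$ count the letters with
$n^{1-\eps}\theta_i$ in $(1/2,1]$ and in $(1,3/2]$, respectively. They are
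called $k_2^-$ and $k_2^+$ in \cite{shamir}.

\section{Background and a Simple Identity}
\label{sec:back}

Define the \emph{packed sequence} by $Y_j=X_j$ if $X_j$ is large, and
$Y_j=*$ otherwise. By the chain rule,
\begin{equation}
\label{eq:split}
 H(\Psi^n)=H(Y^n,\Psi^n)-H(Y^n|\Psi^n).
\end{equation}
If there are no small letters, then $Y^n=X^n$, and (\ref{eq:split}) is the
familiar identity $H(\Psi^n)=nH_\theta(X)-H(X^n|\Psi^n)$. That identity
holds for every source. Since at most $k!$ sequences share a pattern, it
gives
\begin{equation}
\label{eq:simple}
 nH_\theta(X)-\log(k!)\le H(\Psi^n)\le nH_\theta(X).
\end{equation}
The advantage of $Y^n$ is that $H(Y^n|\Psi^n)$ asks only which indices
stand for large letters, and for which ones. It never asks for the name of
a small letter, so the number of small letters causes no difficulty.

\section{Bounds for Large Probabilities}
\label{sec:large}

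The first two theorems allow small letters to be present. When there are
none, $H(Y^n,\Psi^n)=nH_\theta(X)$, and they give Theorems 2 and 3 of
\cite{shamir}.

\subsection{An Upper Bound}

\begin{theorem}
\label{th:relabel}
Let $0<w\le1$. Partition the large letters into classes of sizes
$c_1,c_2,\dots$, so that $\sqrt{n\theta_i}$ varies by at most $w$ in each
class. Put $M=\prod_b c_b!$. Then
\[
 H(\Psi^n)\le H(Y^n,\Psi^n)-\bigl(1-26w^2-ne^{-n^\eps}\bigr)\log M.
\]
\end{theorem}

\begin{IEEEproof}
Independently of $X^n$, choose $\sigma$ uniformly among the $M$
permutations of the alphabet that preserve each class and fix each small
letter. Put $V_j=\sigma(X_j)$. The pattern of $V^n$ is $\Psi^n$. Given
$V^n$, the sequences $Y^n$ and $X^n$ determine each other, because $V^n$
shows the small letters unchanged. Hence
\begin{align}
 H(Y^n|\Psi^n)&\ge H(Y^n|V^n)=H(X^n|V^n)\nonumber\\
 &=H(V^n|X^n)-[H(V^n)-H(X^n)].\label{eq:cipher}
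\end{align}
Except with probability at most $ne^{-n^\eps}$, every large letter occurs
in $X^n$, and then the $M$ permutations give $M$ different sequences. So
\[
 H(V^n|X^n)\ge\bigl(1-ne^{-n^\eps}\bigr)\log M.
\]

Each $V_j$ has the distribution $\bar\theta$ obtained by averaging
$\theta$ within each class, and
$\sum_i\bar\theta_i\log\bar\theta_i=\sum_i\theta_i\log\bar\theta_i$.
Subadditivity and $\ln x\le x-1$ therefore give
\begin{align*}
 H(V^n)-H(X^n)&\le n\sum_i\theta_i\log\frac{\theta_i}{\bar\theta_i}\\
 &\le(\log e)\sum_i\frac{(n\theta_i-n\bar\theta_i)^2}{n\bar\theta_i}.
\end{align*}
Within a class, $n\theta_i$ and $n\bar\theta_i$ lie in an interval
$[a^2,(a+w)^2]$ with $a\ge1\ge w$. Each summand is thus at most
$(3aw)^2/a^2=9w^2$. Only classes with $c_b\ge2$ contribute, and for these
$c_b\le2\log(c_b!)$. The bracket in (\ref{eq:cipher}) is therefore at most
$18(\log e)w^2\log M\le26w^2\log M$. Now apply (\ref{eq:split}).
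\end{IEEEproof}

By (\ref{eq:eta}), the bins $b\ge2$ form such a partition with
$w=n^{-\eps}$. The coefficient of $\log M$ is then $1-\gamma_n$, where
\begin{equation}
\label{eq:gamma}
 \gamma_n=26n^{-2\eps}+ne^{-n^\eps}.
\end{equation}
Under (\ref{eq:regime}), $\gamma_n=o(1/\ln n)$, so $\gamma_n\le\eps$ for
all large $n$. The same applies to the rounded version of the grid used in
\cite{part1}, whose bins are no wider.

\subsection{A Lower Bound}

\begin{theorem}
\label{th:count}
Under (\ref{eq:regime}),
\begin{align*}
 H(\Psi^n)\ge{}&H(Y^n,\Psi^n)-\sum_{b=1}^{\bar B}\log(\kappa_b!)\\
 &-\log\binom{k^-+k^+}{k^+}-o(1).
\end{align*}
\end{theorem}

Let $N_i$ be the number of occurrences of letter $i$ in $X^n$. On the
square root scale, one tolerance serves for all letters, however small or
numerous.

\begin{lemma}
\label{lem:tail}
For $t\ge3$, the probability that $|\sqrt{N_i}-\sqrt{n\theta_i}|>t$ for
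some $i$ is at most $2ne^{-t^2}$.
\end{lemma}

\begin{IEEEproof}
Put $\lambda=n\theta_i$. These numbers sum to $n$, so it suffices to bound
the probability for letter $i$ by $2\lambda e^{-t^2}$.

Suppose $\lambda\ge1$. For $a>0$, put $z=\sqrt{a/\lambda}$. Markov's
inequality for $z^{N_i}$ bounds $P(N_i\ge a)$ when $a>\lambda$, and
$P(N_i\le a)$ when $a<\lambda$, by
\[
 z^{-a}e^{\lambda(z-1)}\le e^{a(1/z-1)+\lambda(z-1)}
 =e^{-(\sqrt a-\sqrt\lambda)^2}.
\]
Take $\sqrt a=\sqrt\lambda\pm t$. The minus sign is needed only when
$\sqrt\lambda>t$.

If $\lambda<1$, the deviation forces $N_i\ge m=\lceil t^2\rceil\ge9$. This
has probability at most $\lambda^m/m!\le\lambda e^{-m}$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:count}]
Put $u_i=\sqrt{n^{1-\eps}\theta_i}$. On this scale $\xi_b$ becomes the
integer $b$, and a letter is large exactly when $u_i>1$. Call a sequence
\emph{typical} if
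\[
 \bigl|\sqrt{N_i/n^\eps}-u_i\bigr|\le0.1\quad\text{for all }i.
\]
For large $n$, Lemma~\ref{lem:tail} shows that $X^n$ is atypical with
probability $p\le2n\exp(-n^\eps/100)$.

Fix a pattern. We count the packed sequences that arise from typical
sequences with this pattern. Give an index that occurs $m$ times the
\emph{score} $v=\sqrt{m/n^\eps}$. The score depends only on the pattern,
and the letter $i$ behind the index has $|u_i-v|\le0.1$. A packed sequence
is specified by two choices.

First, choose which indices stand for large letters. Those with $v>1.1$
must, and those with $v\le0.9$ cannot. The letter behind any remaining
index has $u_i\in(0.8,1.2]$, so it is counted by $k^-$ or $k^+$. All
$k-k_{01}$ large letters occur in a typical sequence. The pattern thus
determines the numbers $a^+\le k^+$ and $a^-\le k^-$ of remaining indices
that stand for large and small letters. The number of choices is at most
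\[
 \binom{a^-+a^+}{a^+}\le\binom{k^-+k^+}{k^+}.
\]

Second, name the large letters. Attach each chosen index to the integer
$b\in\{1,\dots,\bar B\}$ nearest to its score, breaking ties downward. Its
letter has $|u_i-b|<1$. Indeed, either $|v-b|\le1/2$, or
$b=\bar B<u_i<\bar B+1$. The indices attached to $b$ therefore receive
distinct letters from a fixed set of size $\kappa_b$. This leaves at most
$\prod_b\kappa_b!$ choices.

Since $Y^n$ has at most $n^n$ values in all, conditioning on whether $X^n$
is typical gives
\begin{align*}
 H(Y^n|\Psi^n)\le{}&\log\binom{k^-+k^+}{k^+}+\sum_b\log(\kappa_b!)\\
 &+h_2(p)+pn\log n.
\end{align*}
The last two terms are $o(1)$ by (\ref{eq:regime}). Apply
(\ref{eq:split}).
\end{IEEEproof}

The same count gives the variants used in \cite{part1}. For $b\ge1$, let
$m_b$ count the letters with $\theta_i\in(\xi_b,\xi_{b+1}]$. In the second
choice, each index is confined to at most two adjacent such intervals.
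Choosing the interval first, or attaching the index to the lowest nonempty
one, replaces $\prod_b\kappa_b!$ by
\[
 2^{k-k_{01}}\prod_b m_b!\qquad\text{or}\qquad
 \prod_{b:\,m_b>0}(m_b+m_{b+1})!,
\]
respectively. In \cite{part1}, the first has $3$ in place of $2$, and the
second has three intervals in place of two. Also, the constants $1/2$ and
$3/2$ defining $k^\pm$ may be replaced by any fixed
$0<\vartheta^-<1<\vartheta^+$. For this, replace $0.1$ by a constant
$c\in(0,0.1]$ with $\vartheta^-\le(1-2c)^2$ and $(1+2c)^2\le\vartheta^+$.

\subsection{Entropy Range}

Theorem~\ref{th:relabel} also yields Theorem 4 of \cite{shamir}. This
subsection is not needed for the main result.

\begin{theorem}
Fix $\eps\in(0,1)$. For all large $n$, if $k_{01}=0$ and
$k\ge n^{(1+\eps)/3}$, then
\begin{align*}
 &nH_\theta(X)-\log(k!)\le H(\Psi^n)\\
 &\qquad\le nH_\theta(X)-(1-\eps)\frac32\,k\log\frac{k}{e^{2/3}n^{1/3}}.
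\end{align*}
\end{theorem}

\begin{IEEEproof}
The lower bound is (\ref{eq:simple}). For the upper bound, take
$w=1/\sqrt{\log n}$ and put letter $i$ in class
$\lfloor\sqrt{n\theta_i}/w\rfloor$. Let $C$ be the class of a uniformly
chosen letter. By concavity of the square root,
$EC\le\mu=\sqrt{n/k}/w$, and $\mu\ge1$ since $k<n$. The geometric law
maximizes entropy on the nonnegative integers for a given mean, so
$H(C)\le\log(e(1+\mu))\le\log(2e\mu)$. Using $c_b!\ge(c_b/e)^{c_b}$ and
writing $r=k^{3/2}/\sqrt n$, we get
\[
 \log M\ge k\log\frac ke-kH(C)\ge k\log\frac{wr}{2e^2}.
\]
Also $\log M\le k\log n$, so $(26w^2+ne^{-n^\eps})\log M=O(k)$.
Theorem~\ref{th:relabel} now gives
\[
 nH_\theta(X)-H(\Psi^n)\ge k\log r-O(k\log\log n).
\]
As $r\ge n^{\eps/2}$, this exceeds $(1-\eps)k\log(r/e)$ for large $n$.
\end{IEEEproof}

\section{Bounds for Very Large Alphabets}
\label{sec:very}

It remains to estimate $H(Y^n,\Psi^n)$. Both estimates hold for every $n$,
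and neither uses typical sequences.

\subsection{An Upper Bound}

Describe position $j$ by a symbol $W_j$. If $X_j$ is large, let $W_j=X_j$.
If $X_j$ is the first occurrence of a letter of bin $b\in\{0,1\}$, let
$W_j=(b,0)$. If it repeats the $s$th distinct letter seen from that bin,
let $W_j=(b,s)$. Here $1\le s\le\ell_b=\min\{k_b,n\}$.

The sequence $W^n$ shows the large letters and tells which positions hold
equal letters. It therefore determines $(Y^n,\Psi^n)$. With $J$ uniform on
$\{1,\dots,n\}$ and independent of $X^n$, subadditivity and concavity give
\[
 H(Y^n,\Psi^n)\le\sum_{j=1}^nH(W_j)\le nH(W_J).
\]
Now $W_J$ has the form $(b,\cdot)$ with probability $\varphi_b$, and
equals $(b,0)$ with probability $L_b/n$. Reveal it in three stages: the
large letter or the bin, then whether $s=0$, then $s$. The first stage has
entropy $H_\theta^{(0,1)}(X)$. Hence
\begin{equation}
\label{eq:jointup}
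 H(Y^n,\Psi^n)\le nH_\theta^{(0,1)}(X)+R_0+R_1,
\end{equation}
where
\[
 R_b=n\varphi_b\,h_2\Bigl(\frac{L_b}{n\varphi_b}\Bigr)
     +(n\varphi_b-L_b)\log\ell_b.
\]

\begin{theorem}[{cf.\ \cite[Theorem 5]{shamir}}]
\label{th:upper}
For every source on a finite alphabet, every $n\ge2$ and every
$\eps\in(0,1)$, with $\gamma_n$ as in (\ref{eq:gamma}),
\begin{align*}
 H(\Psi^n)\le{}&nH_\theta^{(0,1)}(X)-(1-\gamma_n)\sum_{b=2}^B\log(k_b!)\\
 &+(n\varphi_1-L_1)\log\min\{k_1,n\}\\
 &+n\varphi_1h_2\Bigl(\frac{L_1}{n\varphi_1}\Bigr)\\
 &+\Bigl(\frac{n^2}2\sum_{i=1}^{k_0}\theta_i^2\Bigr)
   \log\frac{2e\varphi_0\min\{k_0,n\}}{n\sum_{i=1}^{k_0}\theta_i^2}.
\end{align*}
Under (\ref{eq:regime}), $\gamma_n$ may be replaced by $\eps$ once $n$
exceeds a threshold that depends only on $\delta$.
\end{theorem}

\begin{IEEEproof}
Insert (\ref{eq:jointup}) in Theorem~\ref{th:relabel}, applied to the bins
$b\ge2$. It remains to bound $R_0$ by the last term. Let
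$x=n\varphi_0-L_0$ be the expected number of repetitions in bin $0$. There
are no more repetitions than pairs of positions with equal letters, and
$n\theta_i\le1$ in this bin. So
\[
 x\le S:=\frac{n^2}2\sum_{i=1}^{k_0}\theta_i^2\le n\varphi_0\ell_0.
\]
From $h_2(1-\alpha)\le\alpha\log(e/\alpha)$ we get
$R_0\le x\log(en\varphi_0\ell_0/x)$. This expression increases with $x$ on
$[0,n\varphi_0\ell_0]$, so $x$ may be replaced by $S$.
\end{IEEEproof}

With $\eps$ in place of $\gamma_n$, this is Shamir's upper bound term for
term. The factorials measure the randomness of the relabeling. All other
terms come from the entropy of the single variable $W_J$.

\subsection{A Lower Bound}

Let $D=(D_1,\dots,D_K)$ list the distinct small letters of $X^n$ in order
of appearance, so that $EK=L_{01}$. The pair $(Y^n,\Psi^n)$ determines
$K$, and together with $D$ it determines $X^n$. Hence
\begin{equation}
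\label{eq:dict}
 H(Y^n,\Psi^n)\ge nH_\theta(X)-H(D|K).
\end{equation}
For each $m\le k_{01}$, drawing $m$ small letters without replacement,
with weights $\theta_i$, defines the distribution
\begin{equation}
\label{eq:q}
 q_m(d_1,\dots,d_m)=\prod_{j=1}^m
 \frac{\theta_{d_j}}{\varphi_{01}-\sum_{i<j}\theta_{d_i}}.
\end{equation}
We need not find the true law of $D$ given $K$. Gibbs' inequality, applied
for each value of $K$, gives $H(D|K)\le-E\log q_K(D)$.

\begin{theorem}[{cf.\ \cite[Theorem 6]{shamir}}]
\label{th:lower}
Under (\ref{eq:regime}), uniformly over all sources on finite alphabets,
\begin{align*}
 H(\Psi^n)\ge{}&nH_\theta^{(01)}(X)-\sum_{b=1}^{\bar B}\log(\kappa_b!)\\
 &+\sum_{i=1}^{k_{01}}\bigl[n\theta_i-1+(1-\theta_i)^n\bigr]
    \log\frac{\varphi_{01}}{\theta_i}\\
 &+(\log e)\sum_{1\le i<L_{01}}(L_{01}-i)\frac{\theta_i}{\varphi_{01}}\\
 &-\log\binom{k^-+k^+}{k^+}-o(1).
\end{align*}
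\end{theorem}

\begin{IEEEproof}
If $k_{01}=0$, this is Theorem~\ref{th:count}. Otherwise, define the
convex function
\[
 f(x)=\sum_{i=1}^{k_{01}}\max\{x-i,0\}\,\frac{\theta_i}{\varphi_{01}}.
\]
The probabilities are in increasing order, so the $j$th denominator in
(\ref{eq:q}) is at most
\[
 \varphi_{01}-\sum_{i<j}\theta_i
 \le\varphi_{01}\exp\Bigl(-\sum_{i<j}\frac{\theta_i}{\varphi_{01}}\Bigr).
\]
Multiplying over $j\le K$ gives
\[
 -\log q_K(D)\le\sum_{j=1}^K\log\frac{\varphi_{01}}{\theta_{D_j}}
 -(\log e)f(K).
\]
A small letter $i$ appears in $D$ with probability $1-(1-\theta_i)^n$, and
$Ef(K)\ge f(L_{01})$ by Jensen's inequality. Therefore
\begin{align*}
 H(D|K)\le{}&\sum_{i=1}^{k_{01}}\bigl[1-(1-\theta_i)^n\bigr]
   \log\frac{\varphi_{01}}{\theta_i}\\
 &-(\log e)f(L_{01}).
\end{align*}
Substitute this and the identity
\[
 H_\theta(X)=H_\theta^{(01)}(X)
 +\sum_{i=1}^{k_{01}}\theta_i\log\frac{\varphi_{01}}{\theta_i}
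\]
in (\ref{eq:dict}), and apply Theorem~\ref{th:count}.
\end{IEEEproof}

The bound printed in \cite{shamir} follows by weakening the third term.
Every factor $\log(\varphi_{01}/\theta_i)$ is nonnegative. For
$i=k_{01}$, drop $(1-\theta_i)^n$. For $i<k_{01}$ we have
$\theta_i\le1/2$, and so
\[
 (1-\theta_i)^n\ge e^{-n(\theta_i+\theta_i^2)}
 \ge e^{-n(\theta_i+\theta_i^2/\varphi_{01})}.
\]
The last expression is the one in \cite{shamir}, and the middle one is
used in \cite{part1}. The sum in the fourth term is written there as
ending at $L_{01}-1$, and ours contains it however that limit is rounded.
The variants noted after Theorem~\ref{th:count} carry over unchanged.

\section{Summary and Conclusions}

Shamir's general upper and lower bounds on pattern entropy were derived
from the identity (\ref{eq:split}). Its conditional entropy was bounded by
relabeling within bins and by reading approximate probabilities from the
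counts of the indices. Its joint entropy was bounded by looking at one
random position and by comparison with sampling without replacement. The
whole argument uses one tail lemma, and only for the lower bound. The
constants in the vanishing error terms were not optimized, and numerical
bounds for short blocks can be found in \cite{part2}.

\end{document}
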